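\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\Prob}{\mathbb P}

\begin{document}

\title{High-probability rates of stochastic gradient and Adam-type methods in fixed dimension: the critical dimension of SGD is three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines in which dimensions the inverse-square-root rate for the smallest squared gradient along a run of stochastic gradient descent (SGD) is sharp. For smooth nonconvex objectives and isotropic Gaussian noise, we find the worst-case time needed to reach a gradient below the noise floor, up to constants, in every dimension at least two and over a polynomial range of step sizes. The answer has a transition at dimension three. In the plane, SGD and its Adam-normalized version with long memory attain the rate $N^{-5/9}$ with high probability on every smooth objective that is bounded below. In dimension three, no constant step size improves on $N^{-1/2}$, and neither do the usual decaying schedules or bounded scalar adaptation. In a larger dimension that is still independent of $N$, the same lower bound holds for all bounded predictable preconditioners and all nondegenerate sub-Gaussian noise. The upper bound combines free-energy dissipation with a Hardy-type inequality along descent paths. The lower bounds use entropic traps that contain no approximate stationary point.
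\end{abstract}

\section{Introduction}

High-probability guarantees in nonconvex stochastic optimization usually concern the statistic $\min_{t<N}\|\nabla f(x_t)\|^2$ of a single run. For SGD the classical rate is $N^{-1/2}$~\cite{GL}. Zhu and Huang~\cite{ZH} obtain this rate with high probability for predictable preconditioners $mI\preceq D_t\preceq MI$, including the normalization used in Adam~\cite{KB}. These analyses bound the minimum by the average. With step size $\alpha$, the average cannot in general fall below a noise floor of order $L\alpha\sigma^2$, but the minimum can. The experiments in~\cite{ZH} record this minimum in dimensions twenty and two, under Gaussian or clipped Gaussian noise, and the fitted exponent in the first of them is $0.693$. This suggests a question: when the dimension is fixed and the noise is nondegenerate, is $N^{-1/2}$ the true worst-case rate?

The known lower bounds do not answer it. Those of Drori and Shamir~\cite{DS} for SGD, and of Arjevani et al.~\cite{ACD} for general algorithms, let the dimension grow with $N$. Lower bounds on $\min_t\E\|\nabla f(x_t)\|^2$ do not control the minimum along a run. Work on stationary points in fixed dimension~\cite{Vav,BM,HZ,Fix} has concentrated on exact oracles.

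The closest upper bounds come from Langevin dynamics. Zhang, Liang, and Charikar~\cite{ZLC} and Chen, Du, and Tong~\cite{CDT} bound hitting times of approximate stationary points, with a temperature that is small in terms of the target accuracy. Balasubramanian et al.~\cite{BCE} bound the averaged Fisher information of the Langevin algorithm, and Chewi et al.~\cite{CGL} relate that quantity to stationarity at the level of the noise floor. We work below the floor. For Gaussian noise, and in the range of step sizes given in Remark~\ref{rem:law}, we prove that the worst-case number of steps needed to reach $\|\nabla f\|\le\epsilon$ from an initial gap $\Delta_f$ has order
\begin{equation}\label{eq:law}
\frac{\Delta_f}{\alpha\epsilon^2}\Bigl(\frac{L\alpha\sigma^2}{\epsilon^2}\Bigr)^{(d-1)/2}.
\end{equation}
At the classical step $\alpha=\epsilon^2/(L\sigma^2)$ this is $L\Delta_f\sigma^2\epsilon^{-4}$. As $\alpha$ grows, it decreases for $d=2$, stays constant for $d=3$, and increases for $d\ge4$. Table~\ref{tab} lists the consequences.

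\begin{table}[htbp]
\caption{Worst-case bounds on $\min_{t<N}\|\nabla f(x_t)\|^2$. Each row has its own conditions on the step sizes.}\label{tab}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Method and reference & Dimension & Noise model & Rate\\
\midrule
SGD~\cite{GL} & any & finite variance & $O(N^{-1/2})$\\
Bounded metrics~\cite{ZH} & any & sub-Gaussian & $O(N^{-1/2})$\\
SGD~\cite{DS} & grows with $N$ & designed or Gaussian & $\Omega(N^{-1/2})$\\
Any method~\cite{ACD} & grows with $N$ & designed & $\Omega(N^{-1/2})$\\
This work, SGD and Adam normalization & $2$ & Gaussian & $O(N^{-5/9})$\\
This work, SGD and scalar metrics & any $d\ge3$ & Gaussian & $\Omega(N^{-1/2})$\\
This work, all bounded metrics & constant & any nondegenerate & $\Omega(N^{-1/2})$\\
\bottomrule
\end{tabular}
\end{table}

The contributions are:
\begin{enumerate}
\item matching high-probability upper and lower bounds of order \eqref{eq:law}, with no convexity, confinement, or bounded-gradient assumption;
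\item the rate $N^{-5/9}$ in the plane, for SGD and for the Adam normalization;
\item the lower bound $N^{-1/2}$ in dimension three under independent Gaussian noise, with no logarithmic loss;
\item the same lower bound for all metrics allowed in~\cite{ZH}, in a dimension that depends only on the condition numbers of the metric and of the noise.
\end{enumerate}
Several ideas are borrowed. The dissipation argument adapts~\cite{BCE}, and our chains of balls are a form of the canonical path method~\cite{DSt}. The slowing of diffusion in narrow channels is well known in physics~\cite{Zw,HS}. What we add is that such channels can be built without approximate stationary points, and that no smooth objective is substantially slower.

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:upper} proves the hitting-time bound, and Section~\ref{sec:plane} applies it in the plane. Section~\ref{sec:gate} analyzes one trap, Section~\ref{sec:lower} derives the lower bounds, and Section~\ref{sec:end} concludes.

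\section{Setting and assumptions}\label{sec:setup}

Let $d\ge2$ and $f:\mathbb R^d\to\mathbb R$. We consider
\begin{equation}\label{eq:iter}
x_{t+1}=x_t-\alpha_tD_t^{-1}g_t,\qquad g_t=\nabla f(x_t)+\xi_t,\qquad
\tau_\epsilon=\inf\{t:\|\nabla f(x_t)\|\le\epsilon\}.
\end{equation}
The steps $\alpha_t>0$ are deterministic. The matrix $D_t$ is symmetric, positive definite, and measurable with respect to the history $\mathcal F_t$ before $\xi_t$ is drawn. SGD is the case $D_t=I$. The Adam normalization of~\cite{ZH}, with stabilizer $\varepsilon_0>0$, is
\begin{equation}\label{eq:adam}
D_t=\operatorname{diag}\bigl(\sqrt{\hat v_t}+\varepsilon_0\bigr),\qquad
\hat v_t=\sum_{s<t}\pi_{t,s}\,g_s\odot g_s,\qquad
\pi_{t,s}=\frac{(1-\beta_2)\beta_2^{t-1-s}}{1-\beta_2^t}.
\end{equation}

\begin{assumption}[Smoothness and initial gap]\label{a:f}
$\nabla f$ is $L$-Lipschitz and $f(x_0)-\inf f\le\Delta_f$.
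\end{assumption}

\begin{assumption}[Metric bounds]\label{a:D}
Almost surely, $mI\preceq D_t\preceq MI$ for all $t$, where $m>0$.
\end{assumption}

\begin{assumption}[Gaussian noise]\label{a:G}
Given $\mathcal F_t$, the law of $\xi_t$ is $\mathcal N(0,\sigma^2I)$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Nondegenerate sub-Gaussian noise]\label{a:N}
For some $\sigma>0$, almost surely,
\[
\E[\xi_t|\mathcal F_t]=0,\qquad
\sigma^2I\preceq\E[\xi_t\xi_t^\top|\mathcal F_t]\preceq\nu_1\sigma^2I,\qquad
\E\bigl[e^{\|\xi_t\|^2/(\nu_2\sigma^2)}\big|\mathcal F_t\bigr]\le2.
\]
\end{assumption}

\subsection{Notation and probabilistic preliminaries}

Unless stated otherwise, $c,C>0$ depend only on $d$ and, where these occur, on $M/m,\nu_1,\nu_2$. They may change from line to line. The symbol $\Delta$ without a subscript is the Laplacian.

Replacing $(x,f,\alpha_t,\epsilon)$ by $(Lx/\sigma,Lf/\sigma^2,L\alpha_t,\epsilon/\sigma)$ reduces to $L=\sigma=1$. When $\sigma=1$, a reference step $h>0$ defines \emph{thermal units}
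\[
\lambda=\sqrt{h/2},\qquad X=x/\lambda,\qquad F(X)=\lambda^{-2}\bigl(f(\lambda X)-\inf f\bigr).
\]
Then $\nabla F=\nabla f/\lambda$ has the same Lipschitz constant as $\nabla f$, and
\begin{equation}\label{eq:th}
X_{t+1}=X_t-hP_t\nabla F(X_t)-\sqrt{2h}\,P_t\xi_t,\qquad P_t=(\alpha_t/h)D_t^{-1}.
\end{equation}
For a probability density $\rho$, the free energy and the relative Fisher information are
\[
\mathcal E(\rho)=\int(\log\rho+F)\rho,\qquad \mathsf I(\rho)=\int\|\nabla\log\rho+\nabla F\|^2\rho .
\]
We use two published results.

\emph{F\"ollmer's drift}~\cite{Fo,Le}. Let $B$ be a Brownian motion on $[0,T]$ under $\Prob$, and let $Q$ have finite relative entropy $\Lambda$ with respect to $\Prob$ on the $\sigma$-algebra generated by $B$. There is an adapted $v$ such that $B_s-\int_0^sv$ is a $Q$-Brownian motion and $\E_Q\int_0^T\|v_s\|^2ds=2\Lambda$.

\emph{Chain rule}~\cite[Theorems 8.3.1 and 10.4.13, Section 10.1.2]{AGS}. Let $\nabla F$ be Lipschitz. Suppose that a weakly continuous curve of densities with finite second moments solves $\partial_s\rho+\nabla\cdot(\rho V)=0$, and that $\int_0^T\!\int(\|V\|^2+\|\nabla\log\rho\|^2)\rho<\infty$. Then
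\[
\mathcal E(\rho_T)-\mathcal E(\rho_0)=\int_0^T\!\!\int\langle\nabla\log\rho+\nabla F,V\rangle\rho .
\]

\section{High-probability hitting times below the noise floor}\label{sec:upper}

In the next two lemmas $F\ge0$ is $1$-smooth and $0<r\le1$. Put $R=2\sqrt d+2$. Let $U$ and $U'$ be the closed neighborhoods of $\{\|\nabla F\|\le r\}$ of radii $R+3$ and $R+4$.

\begin{lemma}[Hardy-type inequality along descent paths]\label{lem:hardy}
Every smooth positive density $\rho$ with finite second moment and $\mathsf I(\rho)<\infty$ satisfies
\[
1\le C\bigl(r^{-d-1}\,\mathsf I(\rho)+r^{-d}\rho(U)\bigr).
\]
\end{lemma}

\begin{proof}
Expanding the square and integrating by parts gives, as in~\cite{BCE},
\begin{equation}\label{eq:grad}
\int\|\nabla F\|^2\rho\le\mathsf I(\rho)+2d .
\end{equation}
We may assume $\mathsf I(\rho)\le1$. Then $A=\{\|\nabla F\|\le2\sqrt d\}$ has $\rho(A)\ge1/4$. Let $\mathcal Z$ be a maximal $1$-separated subset of $A$, and fix $z\in\mathcal Z$.

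Put $z_0=z$. If $\|\nabla F\|>r$ on the closed unit ball around $z_k$, follow the negative gradient flow for unit length to a point $z_{k+1}$, so that $F(z_{k+1})\le F(z_k)-r$. Since $F\ge0$, this stops at some $z_n$ within distance one of $\{\|\nabla F\|\le r\}$. Set $a_k=z_k-\nabla F(z_k)$ and $\mathcal B_k=B(a_k,R)$. Smoothness gives $F(x)\le F(z_k)+\frac12\|x-a_k\|^2$ for every $x$. Hence
\begin{equation}\label{eq:chain}
\|a_{k+1}-a_k\|\le2,\qquad F\le F(z)-rk+R^2/2\ \text{ on }\mathcal B_k,\qquad \mathcal B_n\subset U .
\end{equation}
Replace $(a_k)$ by a shortest sequence that starts at $a_0$ and satisfies \eqref{eq:chain}. Nonconsecutive centers are then more than $2$ apart, because otherwise the centers between them could be deleted. Thus each point lies in at most $C$ of the balls.

Let $g=(\rho e^F)^{1/2}$, so that $\int\|\nabla g\|^2e^{-F}=\mathsf I(\rho)/4$. Consecutive balls share a unit ball. Comparing their means by the Poincar\'e inequality for Lebesgue measure gives
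\[
\|g\|_{L^2(\mathcal B_0)}\le C\sum_{k=0}^n\|\nabla g\|_{L^2(\mathcal B_k)}+C\|g\|_{L^2(\mathcal B_n)} .
\]
We have $B(z,1)\subset\mathcal B_0$ and $F\ge F(z)-C$ on $B(z,1)$. On $\mathcal B_k$ we have $e^{-F(z)}\le Ce^{-rk}e^{-F}$. Since $\sum_ke^{-rk/2}\le C/r$, the Cauchy--Schwarz inequality yields
\[
\rho(B(z,1))\le\frac Cr\sum_{k=0}^ne^{-rk/2}\int_{\mathcal B_k}\|\nabla g\|^2e^{-F}+Ce^{-rn}\rho(\mathcal B_n).
\]
Every $x\in\mathcal B_k$ satisfies $\|x-z\|\le2k+2R$. By the bounded overlap,
\[
\rho(B(z,1))\le C\int e^{-r\|x-z\|/4}\bigl(r^{-1}\|\nabla g\|^2e^{-F}+\mathbf 1_U\,\rho\bigr)dx .
\]
The balls $B(z,1)$ cover $A$, and $\sum_{z\in\mathcal Z}e^{-r\|x-z\|/4}\le Cr^{-d}$. Summing over $z$ proves the lemma.
\end{proof}

\begin{lemma}[Time spent near the target]\label{lem:visits}
Run \eqref{eq:th} with $P_t=I$, standard Gaussian noise, and $h\le r^2$. Let $V$ count the visits to $U'$ before the first time that $\|\nabla F\|\le2r$. Then $\E\exp(cr^{d-1}hV)\le C$.
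\end{lemma}

\begin{proof}
Start within distance $R+4$ of a point $z$ with $\|\nabla F(z)\|\le r$, and put $n_0=\lceil1/h\rceil$. Let $E$ be the event that the chain enters $B(z,r)$ within $n_0$ steps and before leaving $\mathcal B=B(z,2R+8)$.

First remove the drift, so that the chain samples $\sqrt2$ times a Brownian motion. The heat kernel killed outside $\mathcal B$ is bounded below on compact subsets of $\mathcal B$ at times in $[1/2,1]$. So the killed motion spends expected time at least $cr^d$ in $B(z,r/2)$ before time one. From any starting point, this expected time is at most
\[
\int_0^1\min(1,Cr^ds^{-d/2})\,ds\le Cr^2\log(2/r).
\]
By the strong Markov property, $B(z,r/2)$ is hit with probability at least $cr^{d-2}/\log(2/r)$. The motion then stays in $B(z,r)$ until the next grid time with probability at least $c$, because $h\le r^2$.

The drift is bounded on $\mathcal B$, and we may set it to zero outside $\mathcal B$ without changing the probability of $E$. Over $n_0$ steps, the likelihood ratio between the two chains then has bounded moments of every positive and negative order. H\"older's inequality gives
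\[
\Prob(E)\ge c\bigl(r^{d-2}/\log(2/r)\bigr)^{1+1/d}\ge cr^{d-1}.
\]
Since $\|\nabla F\|\le2r$ on $B(z,r)$, the Markov property gives $\Prob(V>jn_0)\le(1-cr^{d-1})^j$ for all $j\ge0$. The claim follows.
\end{proof}

\begin{theorem}[Hitting time of SGD]\label{thm:upper}
Let Assumptions~\ref{a:f} and~\ref{a:G} hold, and run SGD with constant step $\alpha$. Suppose that
\[
q:=\frac{L\alpha\sigma^2}{\epsilon^2}\ge1,\qquad L\alpha\,q^{(d+1)/2}\le c .
\]
Then, with probability at least $1-\delta$,
\[
\tau_\epsilon\le C\Bigl(\frac{\Delta_f}{\alpha\epsilon^2}\,q^{(d-1)/2}+\frac{q^{d-1/2}}{L\alpha}\log\frac1{L\alpha\delta}\Bigr).
\]
\end{theorem}

\begin{proof}
Take $L=\sigma=1$ and thermal units with $h=\alpha$. With $r=(2q)^{-1/2}$, the target is $\{\|\nabla F\|\le2r\}$. Moreover $F(X_0)\le2\Delta_f/\alpha$ and $h\le cr^{d+1}$. Suppose that $\Prob(\tau_\epsilon\ge N)\ge\delta$. It suffices to bound $T=Nh$.

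Write $[s]=\lfloor s/h\rfloor$, and realize the chain as the values at grid times of
\[
d\bar X_s=-\nabla F(X_{[s]})\,ds+\sqrt2\,dB_s .
\]
Let $Q=\Prob(\,\cdot\,|\,\tau_\epsilon\ge N)$. Its relative entropy is $\Lambda\le\log(1/\delta)$. Let $v$ be its F\"ollmer drift. Put $Y_s=\bar X_s+\sqrt hZ$, where $Z$ is an independent standard Gaussian vector, and let $\rho_s$ be the density of $Y_s$ under $Q$. Under $Q$, the drift of $Y$ is $-\nabla F(Y_s)+w_s$, where
\[
w_s=\nabla F(Y_s)-\nabla F(X_{[s]})+\sqrt2\,v_s .
\]
Define
\[
\mathcal I=\int_0^T\mathsf I(\rho_s)\,ds,\qquad
\mathcal D=\int_0^T\E_Q\|Y_s-X_{[s]}\|^2ds,\qquad
\mathcal W=\int_0^T\E_Q\|w_s\|^2ds .
\]
These are finite, since $Q\le\Prob/\delta$ and Gaussian smoothing gives $\int\|\nabla\log\rho_s\|^2\rho_s\le d/h$.

For $h\le1/2$, smoothness implies
\[
\|Y_s-X_{[s]}\|\le2h\|\nabla F(Y_s)\|+2\sqrt2\,\|B_s-B_{[s]h}\|+2\sqrt h\,\|Z\| .
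\]
Also $\int_0^T\E_Q\|B_s-B_{[s]h}\|^2ds\le2dhT+4h^2\Lambda$ and $\mathcal W\le2\mathcal D+8\Lambda$. Together with \eqref{eq:grad}, this gives
\begin{equation}\label{eq:DW}
\mathcal D+\mathcal W\le C(h^2\mathcal I+hT+\Lambda).
\end{equation}

By It\^o's formula, $\rho_s$ solves the continuity equation with velocity $\E_Q[w_s|Y_s=\cdot\,]-\nabla\log\rho_s-\nabla F$. The chain rule and Young's inequality give
\[
\mathcal I\le2\mathcal E(\rho_0)-2\mathcal E(\rho_T)+\mathcal W .
\]
Here $\mathcal E(\rho_0)\le F(X_0)+C\log(1/h)$. By \eqref{eq:grad}, $\E_Q\|Y_T-X_0\|^2\le C(1+T)(1+T+\mathcal I+\mathcal W)$. Gaussians maximize entropy at a given second moment and $F\ge0$, so
\[
-\mathcal E(\rho_T)\le C\log(2+T+\mathcal I+\mathcal W)\le C\log(1/h)+Ch(T+\mathcal I+\mathcal W).
\]
For small $h$, these inequalities and \eqref{eq:DW} imply
\begin{equation}\label{eq:I}
\mathcal I+\mathcal D\le C\bigl(F(X_0)+\log(1/h)+hT+\Lambda\bigr).
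\end{equation}

If $Y_s\in U$, then $X_{[s]}\in U'$ or $\|Y_s-X_{[s]}\|>1$. Under $Q$ the target is not hit before step $N$, so $\int_0^T\rho_s(U)ds\le h\E_QV+\mathcal D$. Jensen's inequality, the bound $Q\le e^\Lambda\Prob$, and Lemma~\ref{lem:visits} give $h\E_QV\le Cr^{1-d}(1+\Lambda)$. Integrate Lemma~\ref{lem:hardy} over $[0,T]$ and use \eqref{eq:I}:
\[
T\le Cr^{-d-1}\bigl(F(X_0)+\log(1/h)+hT+\Lambda\bigr)+Cr^{1-2d}(1+\Lambda).
\]
The condition $h\le cr^{d+1}$ absorbs the term $hT$. Divide by $h$ and use $2d-1\ge d+1$ to finish.
\end{proof}

\begin{remark}[The floor of the best iterate]
For $L\alpha\le c$, take the largest admissible $q$ and let $\delta\to0$. Almost surely, $\inf_t\|\nabla f(x_t)\|^2\le C\sigma^2(L\alpha)^{1+2/(d+1)}$. Thus, in every dimension, the best iterate passes below the classical floor by a power of the step size.
\end{remark}

\section{High-probability convergence in the plane}\label{sec:plane}

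In this section, constants and the meaning of ``large $N$'' may depend on $L,\sigma,\Delta_f,\varepsilon_0$ and on the constant $a$ below. They are uniform over all $f$ satisfying Assumption~\ref{a:f}.

\begin{theorem}[Planar rate]\label{thm:plane}
Let $d=2$, let Assumptions~\ref{a:f} and~\ref{a:G} hold, and set $\alpha_t=\alpha=aN^{-1/3}$ with $a>0$.
\begin{enumerate}
\item[(i)] Fix $A\ge1$. For large $N$, SGD satisfies, with probability at least $1-e^{-AN^{1/3}}$,
\[
\min_{t\le N/2}\|\nabla f(x_t)\|^2\le CA^{2/3}N^{-5/9}.
\]
\item[(ii)] For large $N$, the Adam normalization \eqref{eq:adam} with $1-1/N\le\beta_2<1$ satisfies, with probability at least $1-e^{-N^{1/4}}$,
\[
\min_{t<N}\|\nabla f(x_t)\|^2\le CN^{-5/9}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale to $L=\sigma=1$. For (i), apply Theorem~\ref{thm:upper} with $q^{3/2}=N^{1/3}/(C_0A)$ and $\delta=e^{-AN^{1/3}}$. If $C_0$ is large, its hypotheses hold and $\tau_\epsilon\le CN/C_0\le N/2$. Moreover $\epsilon^2=\alpha/q\le CA^{2/3}N^{-5/9}$.

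For (ii), we compare the law of the iterates with that of SGD. Put $\Lambda=2N^{1/4}$, $t_0=\lceil N^{2/3}\rceil$, and $S_t=\sum_{s<t}\|\nabla f(x_s)\|^2$. The weights $\pi_{t,s}$ sum to one and are at most $e/t$ for $t\le N$. For predictable vectors $p_s$ and fixed $t$, the exponential martingale gives
\[
\sum_{s<t}\langle p_s,\xi_s\rangle\le\tfrac12\sum_{s<t}\|p_s\|^2+\Lambda
\]
with probability at least $1-e^{-\Lambda}$. Use this with $p_s=-\frac{\varepsilon_0}2D_s^{-1}\nabla f(x_s)$ in the summed smoothness inequality, noting that $D_s\succeq\varepsilon_0I$. Use it with $p_s=\pm t\pi_{t,s}\partial_if(x_s)e_i$ for the cross term in $\hat v_{t,i}$. Bernstein's inequality controls the sums of $\xi_{s,i}^2$. With probability at least $1-CNe^{-\Lambda}$, for all $1\le t\le N$ and both $i$, we obtain
\begin{align}
f(x_t)-\inf f+\frac\alpha4\sum_{s<t}\langle\nabla f(x_s),D_s^{-1}\nabla f(x_s)\rangle&\le C(1+\alpha^2t),\label{eq:A1}\\
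|\hat v_{t,i}-1|&\le C\bigl((S_t+\Lambda)/t+\sqrt{\Lambda/t}\bigr).\label{eq:A2}
\end{align}

On this event, \eqref{eq:A1} gives $\|\nabla f(x_t)\|^2\le2(f(x_t)-\inf f)\le C_1$ for $t\le t_0$. Suppose that $t_0\le t\le N$ and $S_s\le C_1s$ for all $s<t$. Then \eqref{eq:A2} gives $D_s\preceq CI$ for $\Lambda\le s<t$, and \eqref{eq:A1} gives
\[
S_t\le C(\Lambda+\alpha^{-1}+\alpha t)\le C\alpha t\le C_1t .
\]
By induction, $S_t\le C\alpha t$ for $t_0\le t\le N$. Hence, on this range,
\begin{equation}\label{eq:A3}
\|(1+\varepsilon_0)D_t^{-1}-I\|\le\eta_t:=C\bigl(\alpha+\sqrt{\Lambda/t}\bigr),
\qquad
\Sigma:=\sum_{t_0\le t<N}\eta_t^2\bigl(1+\|\nabla f(x_t)\|^2\bigr)\le CN^{1/3}.
\end{equation}

Condition on a history up to $t_0$ with $f(x_{t_0})-\inf f\le C_1$. Modify the method so that it uses $(1+\varepsilon_0)I$ whenever the first inequality in \eqref{eq:A3} fails. This changes nothing on the event above. Let $\mathcal R$ be the likelihood ratio of its path with respect to the law $\Prob_0$ of SGD started at $x_{t_0}$ with step $\alpha/(1+\varepsilon_0)$.

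The likelihood ratio of $\mathcal N(\mu,\varsigma^2)$ to $\mathcal N(0,1)$ has second moment
\[
\bigl(1-(\varsigma^2-1)^2\bigr)^{-1/2}e^{\mu^2/(2-\varsigma^2)}.
\]
In coordinate $i$ of step $t$ we have $|\varsigma-1|\le\eta_t$ and $|\mu|\le\eta_t|\partial_if(x_t)|$. Iterating conditional expectations gives $\E_0[\mathcal R^2e^{-C\Sigma}]\le1$. By Cauchy--Schwarz, any event $E$ on which $\Sigma\le CN^{1/3}$ has probability at most $e^{CN^{1/3}}\Prob_0(E)^{1/2}$ under the modified method. Part (i), with a sufficiently large constant $A$, now proves (ii).
\end{proof}

\section{Entropic gates}\label{sec:gate}

The trap is a wall pierced by a long narrow corridor. In thermal units, the iterate fills a volume of order $\ell^d$ in front of the wall, and a visit to the entrance leads to a crossing with probability of order $1/\ell$. This suggests a crossing time $\ell^{d+1}$, which we now prove as a lower bound.

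Write $X=(u,y)\in\mathbb R\times\mathbb R^{d-1}$. Let $\omega(z)=\min(z_+,1)$ and $H(z)=\int_0^z\omega$. For $\ell\ge1$, let $s(u)$ equal $u$ on $[0,\ell]$, $u-(u-\ell)^2/\ell$ on $[\ell,2\ell]$, and $3\ell-u$ on $[2\ell,3\ell]$. Define
\[
W_\ell(u,y)=H(\mu),\qquad \mu=s(u)-\frac{(s(u)-\|y\|)_+^2}{s(u)}\qquad(0<u<3\ell),
\]
and $W_\ell=0$ elsewhere. Let $\mathcal C=\{\|y\|<u\}$.

\begin{lemma}[Geometry of the wall]\label{lem:wall}
The function $W_\ell\ge0$ has a Lipschitz gradient, with an absolute constant $L_W$. It satisfies
\[
\|\nabla W_\ell\|\le3,\qquad |\partial_uW_\ell|\le2\|y\|,\qquad \langle y,\nabla_yW_\ell\rangle\ge0 .
\]
For $u\le\ell$ we have $0\le\partial_uW_\ell\le\omega(u)$, and $\nabla W_\ell=\omega(u)e_1$ outside $\mathcal C$.
\end{lemma}

\begin{proof}
As a function of $s$ and $z=\|y\|$, we have $0\le\mu\le\min(s,2z)$, $\partial_s\mu=\min(z/s,1)^2$, and $\partial_z\mu=2(1-z/s)_+$. This gives the first-order statements. It also shows that $\nabla W_\ell$ is continuous, including at $s=0$ and $y=0$.

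The second derivatives of $\mu$ in $(s,z)$ are $O(1/s)$, and they are multiplied by $\omega(\mu)\le s$. The angular term is $\omega(\mu)\partial_z\mu/z\le4$. Finally $|s''|\le2$ and $|H''|\le1$. So the Hessian is bounded on each smooth piece.
\end{proof}

Put $L_0=L_W+4$. We say that $F$ \emph{has a gate of size $\ell$} if $F$ is $L_0$-smooth and
\[
b:=\nabla F-\nabla W_\ell\quad\text{satisfies}\quad\|b\|\le c_1/\ell\quad\text{on }\{|u|\le3\ell\}.
\]
The constant $c_1\le1$ is chosen below, and we always take $h\le1/(3L_0)$. Behind the gate, comparison with the plane $u=-3\ell$ gives
\begin{equation}\label{eq:far}
u<-3\ell\quad\Longrightarrow\quad h\|\nabla F\|\le hL_0|u|\le|u|/3 .
\end{equation}
For the chain \eqref{eq:th}, write $\mathcal A\Psi=\E[\Psi(X_{t+1})|\mathcal F_t]-\Psi(X_t)$. Throughout this section $\vartheta I\preceq P_t\preceq I$, and constants may depend on $\vartheta>0$.

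\begin{lemma}[Crossing time for scalar metrics]\label{lem:gate1}
Let the noise be standard Gaussian, and let each $P_t$ be a multiple of $I$. There are $c_1,h_0,\ell_0,c>0$ with the following property. If $F$ has a gate of size $\ell\ge\ell_0$, $h\le h_0$, and the chain starts in $\{u\le-2\ell\}$, then it reaches $\{u\ge\ell\}$ within $c\ell^{d+1}/h$ steps with probability at most $1/4$.
\end{lemma}

\begin{proof}
Write $P_t=pI$. We construct one Lyapunov function in front of the wall and one in the corridor, and take their minimum.

\emph{Step 1: in front of the wall.} Let $R\ge24$ be a large constant. Let $\eta(z)=1+z$ on $[0,1]$ and $\eta(z)=(4-2z)_+$ for $z\ge1$. Define
\begin{gather*}
\varrho=\bigl(R^2+\|X-Re_1\|^2\bigr)^{1/2},\qquad
\Gamma(z)=\int_z^\infty v^{1-d}\eta(v/\ell)\,dv,\qquad G=\Gamma(\varrho),\\
\chi(u)=e^{u/2}-8e^{u/4},\qquad \Theta(u)=e^{u/2}+e^{u/4},\qquad
w(y)=(R^2+\|y\|^2)^{-d/2}+\ell^{-d},
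\end{gather*}
and $\Psi_1=G+\chi w$. We claim that
\begin{equation}\label{eq:psi1}
\mathcal A\Psi_1\le Ch\ell^{-d}\qquad\text{on }\{u<\ell\}\setminus\mathcal C .
\end{equation}
Until $R$ is fixed, $c$ and $C$ do not depend on it. Differentiation gives
\[
\nabla G=-(X-Re_1)\varrho^{-d}\eta,\qquad
\Delta G=-dR^2\varrho^{-d-2}\eta-(\varrho^2-R^2)\varrho^{-d-1}\frac{\eta'}\ell\le-\frac{\varrho^{1-d}}\ell+3\ell^{-d},
\]
where $\eta$ and $\eta'$ are evaluated at $\varrho/\ell$.

Suppose first that $u\ge-3\ell$. Split the step into the moves $-hp\omega e_1$ and $-hpb$, followed by the noise. The second move increases $G$ by at most $Chc_1\varrho^{1-d}/\ell$. By the heat equation, the noise changes its expectation by at most $h(-c\varrho^{1-d}/\ell+3\ell^{-d})$. Both bounds use that $\varrho\ge24$ is $1$-Lipschitz. Fix $c_1\le\vartheta/4$ so small that their sum is at most $3h\ell^{-d}$.

For the first move, $\partial_uG=(R-u)\varrho^{-d}\eta$ is nonnegative when $u\le R$, and at least $-2uw$ when $u>R$. For $0\le u\le12$ it is at least $cRw-CR\ell^{-d}$, because $\varrho^{-d}\eta\ge\varrho^{-d}-\ell^{-d}$. Therefore
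\begin{equation}\label{eq:G}
h^{-1}\mathcal AG\le-cR\,\omega w\mathbf 1_{u\le12}+2uw\mathbf 1_{u>R}+CR\ell^{-d}.
\end{equation}

A direct calculation gives $p^2\chi''-p\omega\chi'\le-\vartheta^2\Theta/8$ for $u\le0$ and for $u\ge12$. On $[0,12]$, Lipschitz continuity gives the same bound with an added term $C\omega$. The two components of the next iterate $(u',y')$ are conditionally independent. Taylor expansion gives
\[
\E\chi(u')=\chi+h(p^2\chi''-p\omega\chi')+O\bigl(h(h+\ell^{-1})\Theta\bigr),\qquad
\E w(y')=w\bigl(1+O(h/R)\bigr).
\]
Consequently
\begin{equation}\label{eq:chi}
h^{-1}\mathcal A(\chi w)\le w\Bigl(-\frac{\vartheta^2}8\Theta+C\omega\mathbf 1_{u\le12}+C(h+\ell^{-1}+R^{-1})\Theta\Bigr).
\end{equation}
Fix $R$ large, with $R^2\ge32\cdot4^{d-1}$. For small $h$ and large $\ell$, the sum of \eqref{eq:G} and \eqref{eq:chi} gives \eqref{eq:psi1}.

If $u<-3\ell$, then \eqref{eq:far} shows that the drift ends at a first coordinate below $2u/3$. So $G$ vanishes before and after the drift, and $\mathcal AG\le3h\ell^{-d}$. The first two derivatives of $\chi w$ are $O(\Theta)$, so $\mathcal A(\chi w)\le Ch|u|e^{u/6}\le Ch\ell^{-d}$. This proves \eqref{eq:psi1}.

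\emph{Step 2: in the corridor.} For a constant $A>0$ fixed in Step 3, let
\[
\psi(u)=\ell(1-e^{-u/\ell})+e^{-2(u+A)}-8e^{-(u+A)}.
\]
This function increases on $[-A,\infty)$, is at most $u$ for $u\ge0$, and is bounded below on $\mathbb R$ uniformly in $\ell\ge1$. We claim that
\begin{equation}\label{eq:psi2}
\mathcal A\psi\le0\qquad\text{on }\{-A\le u<\ell\}.
\end{equation}
Indeed, $u'=\bar u+\zeta$, where $\bar u=u-hp\,\partial_uW_\ell\in[-A,u]$ and
\[
\mathsf M(k):=\E e^{-k\zeta}=\exp\bigl(hp(kb_1+pk^2)\bigr).
\]
Since $|b_1|\le p/(4\ell)$, we have $\mathsf M(1/\ell)\ge1$ and, for small $h$, $0\le\mathsf M(2)-1\le8(\mathsf M(1)-1)$. Hence $\E\psi(u')\le\psi(\bar u)\le\psi(u)$.

\emph{Step 3: joining the two functions.} Choose $A_1\ge9$ such that $\chi(u)(R^2+u^2)^{-d/2}\ge5u$ for $u\ge A_1$. Set $\varrho_1=3R+2A_1$, $A=2\varrho_1$, and $\gamma=\frac12\varrho_1A^{1-d}$, and take $\ell\ge A$. On $\mathcal C$ we have $\varrho\le2R+2u$ and
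\[
\Psi_1\ge\Gamma(\varrho_1)+(u-A_1)_+ .
\]
For $u\ge A_1$ this follows from $|\Gamma'|\le2$, and for $9\le u\le A_1$ from $\chi\ge0$. For $u\le9$, use $\chi w\ge-32R^{-d}$ and $\Gamma(2R+18)-\Gamma(3R+18)\ge R(4R)^{1-d}$. On $\{u\le-A\}$ we have $\chi<0$, so
\[
\Psi_1\le\Gamma(A)\le\Gamma(\varrho_1)-2\gamma .
\]

Choose $\iota>0$, independent of $\ell$, such that $\iota\psi\ge-\gamma$ everywhere and $\iota\psi\le\gamma+(u-A_1)_+$ for $u\ge0$. Put
\[
\Psi_2=\Gamma(\varrho_1)-\gamma+\iota\psi,\qquad \Psi=\min(\Psi_1,\Psi_2).
\]
The minimum is attained by $\Psi_2$ on $\mathcal C$ and by $\Psi_1$ on $\{u\le-A\}$. At all other points of $\{u<\ell\}$, both \eqref{eq:psi1} and \eqref{eq:psi2} apply. Since $\mathcal A\Psi\le\mathcal A\Psi_i$ wherever $\Psi=\Psi_i$, we get $\mathcal A\Psi\le Ch\ell^{-d}$ on $\{u<\ell\}$.

Finally, $\Psi\le0$ at the start, $\Psi\ge-1$ everywhere, and $\Psi\ge c\ell$ on $\{u\ge\ell\}$ for large $\ell$. By optional stopping, the probability of crossing within $n$ steps is at most $C(1+nh\ell^{-d})/\ell$.
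\end{proof}

\begin{lemma}[Crossing time for general metrics]\label{lem:gate2}
Let Assumption~\ref{a:N} hold with $\sigma=1$, and let $d\ge1+58\nu_1\vartheta^{-4}$. Then the conclusion of Lemma~\ref{lem:gate1} holds for arbitrary predictable $P_t$, with $\ell^4$ in place of $\ell^{d+1}$.
\end{lemma}

\begin{proof}
Set $\kappa=2/\vartheta$, $c_1=\vartheta/3$, $R=29\nu_1\vartheta^{-2}$, and
\[
\varrho=(R^2+\|X\|^2)^{1/2},\qquad\zeta=\varrho-\kappa u .
\]
Stop the chain when $\zeta\le R$ or $u\ge\ell$. Since $\mathcal C\subset\{\zeta\le R\}$, it stays outside $\mathcal C$ until then.

Choose a smooth nonincreasing $\phi$ that is constant on $(-\infty,R/2]$, equals $z^{-2}$ on $[R,\ell]$, vanishes on $[2\ell,\infty)$, and satisfies $|\phi^{(j)}(z)|\le C\max(z,R)^{-2-j}$ for $j\le3$. Since $\max(\zeta,R)\le(\kappa+1)\varrho$, the $j$th derivatives of $\phi(\zeta)$ are $O(\max(\zeta,R)^{-2-j})$. A translation by $v$ changes this bound by at most a polynomial factor in $\|v\|$. For $u\ge-3\ell$ and $\zeta>R$, Taylor expansion therefore gives
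\[
h^{-1}\mathcal A\phi(\zeta)=\phi'\bigl(-\langle P_t\nabla F,\nabla\zeta\rangle+\operatorname{tr}(S\nabla^2\zeta)\bigr)+\phi''\langle S\nabla\zeta,\nabla\zeta\rangle+O(\sqrt h\,\zeta^{-4}),
\]
where $S$, the conditional covariance of $P_t\xi_t$, satisfies $\vartheta^2I\preceq S\preceq\nu_1I$. We have
\[
-\langle P_te_1,\nabla\zeta\rangle\ge\kappa\vartheta-1=1,\qquad
\|\nabla\zeta\|\le3/\vartheta,\qquad
\operatorname{tr}(S\nabla^2\zeta)\ge\vartheta^2(d-1)/\varrho .
\]
For $\zeta\ge\ell$ these give $\mathcal A\phi(\zeta)\le Ch\ell^{-4}$. For $R<\zeta\le\ell$, the main term is at most
\[
-2\zeta^{-3}\Bigl(\omega(u)+\frac{\vartheta^2(d-1)}\varrho-\frac{R-1}\zeta\Bigr)\le-2\zeta^{-4}.
\]
The last step uses $\omega=1$ when $u\ge1$, and $\varrho\le2\zeta$ when $u\le1$. For small $h$, it absorbs the remainder.

Next let $k=\vartheta/(4\nu_1)$. In the same region,
\[
h^{-1}\mathcal Ae^{ku}\le ke^{ku}\bigl(-\vartheta\omega+c_1/\ell+k\nu_1+C\sqrt h\bigr).
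\]
This is negative for $u\ge1$ and bounded for $u\le1$. Thus $\Psi=\phi(\zeta)+\ell^{-4}e^{ku}\ge0$ satisfies $\mathcal A\Psi\le Ch\ell^{-4}$. The same bound holds for $u<-3\ell$: by \eqref{eq:far}, $\phi(\zeta)$ vanishes before and after the drift, and $\mathcal Ae^{ku}\le Ch|u|e^{2ku/3}$.

Initially $\Psi\le\ell^{-4}$, and $\Psi\ge R^{-2}$ at the stopping time if $\ell$ is large. Optional stopping completes the proof.
\end{proof}

\section{High-probability lower bounds in fixed dimension}\label{sec:lower}

We treat two cases together. Assumption~\ref{a:D} holds in both.
\begin{enumerate}
\item[(a)] Assumption~\ref{a:G} holds and every $D_t$ is a multiple of $I$. Put $p=d$.
\item[(b)] Assumption~\ref{a:N} holds and $d\ge1000\,\nu_1(M/m)^4$. Put $p=3$.
\end{enumerate}
A schedule \emph{has $K$ pieces} if $\{0,\dots,N-1\}$ splits into at most $K$ intervals on each of which it is monotone. This includes constant steps, polynomial and cosine decay, warm-up, and restarts. Write $\alpha_*=\max_t\alpha_t$. In the proofs we rescale so that $\sigma=m=1$ and $L=L_0$.

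\begin{proposition}[Chain of gates]\label{prop:chain}
In these units, let the schedule have $K$ pieces, let $\alpha_*,\epsilon\le c$, and put
\[
\mathsf v(\alpha)=\alpha\epsilon^2\min(1,\epsilon^2/\alpha)^{(p-1)/2}.
\]
For every $\delta\in(0,1)$ there is an $L_0$-smooth $f$ with $\|\nabla f\|\le1$ and
\[
f(0)-\inf f\le C\Bigl(\sum_{t<N}\mathsf v(\alpha_t)+K\alpha_*\log\frac{2K}\delta+\epsilon^2\Bigr)
\]
such that, from $x_0=0$ and for every noise and metric allowed in the given case,
\[
\Prob(\tau_\epsilon\le N)\le\delta+2Ne^{-c/\epsilon^2}.
\]
\end{proposition}

\begin{proof}
Split each monotone piece into time windows on which $\alpha_t\in(h/2,h]$, where $h=2^{-i}\alpha_*$ and $i\ge0$. On a window, \eqref{eq:th} holds with $\vartheta=1/(2M)$. Give it the failure budget $\delta'=2^{-i-1}\delta/K$, and let $n$ be its length. Put $\lambda=\sqrt{h/2}$ and $\ell=c_1\lambda/(4\epsilon)$.

\emph{Construction.} Assign consecutive intervals of the positive $u$-axis, called zones, to the windows in time order. If $\ell\ge\ell_0$, let $n_*=c\ell^{p+1}/h$ be the crossing time from Lemma~\ref{lem:gate1} or~\ref{lem:gate2}. The zone then consists of
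\[
J=\lceil2n/n_*+8\log(1/\delta')\rceil
\]
cells of length $6\lambda\ell$. The cell centered at $u_j$ carries the wall $\lambda^2W_\ell((x-u_je_1)/\lambda)$. If $\ell<\ell_0$, the zone has no walls and has length $C(\epsilon hn+h\epsilon^{-1}\log(2/\delta'))$. In both cases, $\epsilon$ times the length of the zone is at most $C(n\mathsf v(h)+h\log(2/\delta'))$.

Let $[0,u_*]$ be the union of the zones. Define $f$ as the sum of all walls and of $f_1(u)+f_2(y)$, where $\min f_1=\min f_2=0$,
\[
f_1'(u)=-\min\{2\epsilon,(u_*+2\epsilon-u)_+\},
\]
and $\nabla f_2(y)$ is the projection of $4y$ onto the ball of radius $2\epsilon$. The walls have disjoint supports, so $f$ is $L_0$-smooth and $\|\nabla f\|\le1$. Its gap is $2\epsilon u_*+2\epsilon^2$. Summing over windows gives the stated bound.

Since $\|\nabla(f_1+f_2)\|\le4\epsilon$, each cell is a gate of size $\ell$ in the thermal units of its window, after translation to its center.

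No point with $u\le u_*$ has $\|\nabla f\|\le\epsilon$. Indeed, Lemma~\ref{lem:wall} gives $\|\nabla_yf\|\ge\min(4\|y\|,2\epsilon)$, so such a point would have $\|y\|\le\epsilon/4$. But then $\partial_uf\le-2\epsilon+2\|y\|<-\epsilon$.

\emph{Progress of the iterates.} The event $\mathcal G=\{\max_{t<N}\|\xi_t\|\le c_1/(8\epsilon)\}$ has probability at least $1-2Ne^{-c/\epsilon^2}$. Suppose that a window begins with $u$ at most the left end of its zone. We show that the probability that $\mathcal G$ holds and $u$ passes the right end during the window is at most $\delta'$. Induction over the windows then proves the proposition.

Consider a zone with gates, in thermal units. On $\mathcal G$ each noise increment has length at most $\ell$. By \eqref{eq:far} and Lemma~\ref{lem:wall}, the first iterate beyond level $\ell$ of a gate therefore lies below its level $3\ell$, which is level $-3\ell$ of the next gate. Each attempt to cross a gate thus starts where the crossing lemmas apply.

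Call an attempt fast if it starts there and succeeds inside the window within $n_*$ steps. Given the past, this has probability at most $1/4$. Crossing all $J$ gates in $n$ steps requires at least $J/2$ fast attempts. By the Azuma--Hoeffding inequality, this has probability at most $e^{-J/8}\le\delta'$.

Now consider a zone without walls, in the original units, with left end $u_-$. Up to its right end, $\|\nabla f\|\le L_0(u_--u)_++4\epsilon$. Until the right end is passed, $z_t=(\langle e_1,x_t\rangle-u_-)_+$ therefore satisfies
\[
z_{t+1}\le\bigl(z_t+4\epsilon h-h\langle e_1,P_t\xi_t\rangle\bigr)_+ .
\]
So $z_t$ is at most $4\epsilon hn$ plus twice the maximal absolute value of a sub-Gaussian martingale. With probability at least $1-\delta'$, that maximum is at most
\[
Ch\sqrt{n\log(2/\delta')}\le C\bigl(\epsilon hn+h\epsilon^{-1}\log(2/\delta')\bigr).
\]
The zone was chosen long enough to contain this displacement.
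\end{proof}

\begin{theorem}[Matching lower bound on the hitting time]\label{thm:match}
Fix $d\ge2$, $L,\sigma,\Delta_f>0$, and $\delta\in(0,1)$. Let $\epsilon$ be sufficiently small, and let
\[
\frac{\epsilon^2}{L\sigma^2}\le\alpha\le c\min\Bigl\{\frac1L,\frac{\Delta_f}{\sigma^2\log(2/\delta)}\Bigr\}.
\]
There is an $f$ satisfying Assumption~\ref{a:f} on which SGD with step $\alpha$ and Gaussian noise has, with probability at least $1-\delta$,
\[
\tau_\epsilon\ge c\,\frac{\Delta_f}{\alpha\epsilon^2}\Bigl(\frac{L\alpha\sigma^2}{\epsilon^2}\Bigr)^{(d-1)/2}.
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:chain} in case (a), with $K=1$, failure budget $\delta/2$, and $N=\lfloor c\Delta_f/\mathsf v(\alpha)\rfloor$. Since $N$ is at most polynomial in $1/\epsilon$, we have $2Ne^{-c/\epsilon^2}\le\delta/2$ for small $\epsilon$.
\end{proof}

\begin{remark}[The exact law]\label{rem:law}
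Fix $d,L,\sigma,\Delta_f,\delta$, and let $\epsilon\to0$ with
\[
(\epsilon/\sigma)^2\le L\alpha\le c\,(\epsilon/\sigma)^{2(d+1)/(d+3)}.
\]
The ratio of the second term in Theorem~\ref{thm:upper} to the first is $O(\alpha^{2/(d+1)}\log(1/\alpha))$. Theorems~\ref{thm:upper} and~\ref{thm:match} therefore match throughout this range, which proves \eqref{eq:law}.
\end{remark}

\begin{theorem}[The classical rate is sharp in fixed dimension]\label{thm:sharp}
Assume case (a) with $d\ge3$, or case (b). Fix $L,\sigma,\Delta_f>0$ and $\delta\in(0,1)$, and let $N$ be sufficiently large. Let the schedule have $K$ pieces and satisfy
\[
\alpha_*\le c\,m\min\Bigl\{\frac1L,\frac{\Delta_f}{\sigma^2K\log(2K/\delta)}\Bigr\}.
\]
There is one $f$, satisfying Assumption~\ref{a:f} and $\|\nabla f\|\le\sigma$, such that for every allowed noise and metric, with probability at least $1-\delta$,
\[
\min_{t\le N}\|\nabla f(x_t)\|^2\ge c\,\sigma\sqrt{\frac{L\Delta_f}N}.
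\]
\end{theorem}

\begin{proof}
Since $p\ge3$, we have $\mathsf v(\alpha)\le\epsilon^4$ for all $\alpha$. Apply Proposition~\ref{prop:chain} with $\epsilon^4=c\Delta_f/N$ and failure budget $\delta/2$, and undo the rescaling.
\end{proof}

\begin{remark}[The Adam normalization]
Suppose that the noise coordinates are independent and centered, with variance $\sigma^2$ and absolute value at most $\nu\sigma$. Clipped Gaussian noise is an example. On the function of Theorem~\ref{thm:sharp}, the metric \eqref{eq:adam} satisfies Assumption~\ref{a:D} with $m=\varepsilon_0$ and $M=\varepsilon_0+(\nu+1)\sigma$, for every $\beta_2$ and every $d$. So the leading rate in~\cite{ZH} is sharp for that method, in a dimension independent of $N$.
\end{remark}

\subsection{The critical dimension}

Fix $L,\sigma,\Delta_f>0$ and Gaussian noise. Let $\theta_d$ be the supremum of all $\theta$ with the following property. For every large $N$, some constant step $\alpha>0$ makes SGD satisfy $\min_{t<N}\|\nabla f(x_t)\|^2\le N^{-\theta}$ with probability at least $1/2$, for every $(f,x_0)$ obeying Assumption~\ref{a:f}. No upper bound is placed on $\alpha$.

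\begin{theorem}[Critical dimension]
We have $5/9\le\theta_2\le5/8$, and $\theta_d=1/2$ for every $d\ge3$.
\end{theorem}

\begin{proof}
The lower estimates follow from Theorem~\ref{thm:plane}, and from~\cite{GL} with Markov's inequality. For the upper estimates, let $\epsilon^2=N^{-\theta}$, where $\theta>5/8$ if $d=2$ and $\theta>1/2$ if $d\ge3$.

Suppose first that $\alpha\le\epsilon^{2/5}$. Then $\mathsf v(\alpha)\le\epsilon^{16/5}$ for $d=2$, and $\mathsf v(\alpha)\le\epsilon^4$ for $d\ge3$. Thus $N\mathsf v(\alpha)\to0$, and Proposition~\ref{prop:chain} with $\delta=1/4$ gives an admissible $f$ on which the property fails.

Suppose next that $\alpha>\epsilon^{2/5}$. Let $\nabla f(x)$ be the projection of $x$ onto $B(0,2\epsilon)$, and take $\|x_0\|=\Delta_f/(2\epsilon)$. Assumption~\ref{a:f} holds, and the target is $B(0,\epsilon)$. For $t\ge1$, condition on $x_{t-n}$, where $n=\min(t,\lceil\epsilon^{-2}\rceil)$. The drift shifts each noise vector by at most $2\epsilon$. So the likelihood ratio of the last $n$ steps with respect to the driftless walk has bounded moments of all orders.

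On the target, the density of the driftless walk is at most $C\|x_0\|^{-d}$ if $n=t$, and at most $(\epsilon/\alpha)^d$ otherwise. That walk therefore lies in the target with probability $O(\epsilon^{8d/5})$. By H\"older's inequality and a union bound, $\Prob(\tau_\epsilon\le N)=O(N\epsilon^{k})$ for every $k<8d/5$. Since $N=\epsilon^{-2/\theta}$ and $2/\theta<8d/5$, this probability tends to zero.
\end{proof}

\section{Conclusion}\label{sec:end}

Under isotropic Gaussian noise, SGD with a small constant step passes below its noise floor on every smooth objective that is bounded below. Entropic traps determine the worst-case time that this takes. In the plane, larger steps outweigh the traps and the classical rate improves by a power of $N$. From dimension three on, the classical rate of SGD is sharp. In a larger fixed dimension it is sharp for every bounded predictable preconditioner.

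Some questions remain open. The optimal planar exponent is located only between $5/9$ and $5/8$. The upper bounds use isotropic Gaussian noise. The lower bounds do not cover momentum, or schedules with very many large oscillations.

\end{document}
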